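\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Cube-Root Law for Compound and Averaged Channels of Two Qubit Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the second-order coding rate of the compound quantum channel that measures all input qubits in one basis, known only to be one of two given bases. Suppose that the bases are neither equal nor mutually unbiased, and fix an error probability $0<\lambda<1/2$. Separable code words achieve the capacity $C$, but at block length $n$ their logarithmic code size falls short of $nC$ by a positive multiple of $\sqrt n$. With entangled code words the optimum is $nC+(\kappa_3n/4)^{1/3}\Lambda^{-1}(1-2\lambda)+o(n^{1/3})$. Here $\kappa_3$ is an explicit third cumulant and $\Lambda(s)$ is the norm of the operator with kernel $\Ai(x+y+s)$ on the half-line. We obtain a corresponding formula for averaged channels. For two orthonormal bases in any finite dimension we show that the shortfall is at most $O(n^{1/3}\ln n)$. The codes use spin-squeezed states. The converse rests on a sharp uncertainty relation for tensor powers, which we derive from a Paley--Wiener argument for the Airy function.
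\end{abstract}

\section{Introduction}
Bjelakovi\'c and Boche \cite{bb} determined the capacity $C$ of compound channels with classical input and quantum output. They also showed that a code of block length $n$ with fixed maximum error has logarithmic size at most $nC+O(\sqrt n)$. In their concluding section they apply the coding theorem to compound channels with quantum input, using product states as code words, and note that entangled inputs may give a larger capacity.

We ask how far product-state codes can be improved when they already achieve the capacity. The model is the simplest quantum form of channel uncertainty: a perfect detector whose basis is one of two possibilities. For qubits we find the exact answer to second order, provided that the bases are neither equal nor mutually unbiased and the fixed error is below $1/2$. Separable code words obey the usual Gaussian law with a term of order $\sqrt n$. Entangled code words remove this term. What remains is of order $n^{1/3}$, and we prove that no code improves on its coefficient. For a fixed error $\lambda\le0.4$, the block length beyond which the rate $C-\delta$ is available thus drops from order $\delta^{-2}$ to order $\delta^{-3/2}$, and no further.

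The mechanism is specific to channel uncertainty. An optimal input is a compromise between the two branches, so a small change that helps one branch harms the other. As a result the fluctuations of the two information densities are given, with opposite signs, by a single collective observable. This observable can be squeezed. Reducing its fluctuation to $\Delta$ costs about $n/\Delta^2$ in mean information, and the two effects balance at $\Delta\approx n^{1/3}$. The main task is to prove that nothing better is possible with arbitrary states and decoding sets.

Section \ref{overview} reviews earlier work, and Section \ref{model} introduces the model and states the main theorem. Section \ref{uncertainty} contains the uncertainty relation on which the argument rests. In Section \ref{coding} we derive the direct part and the converse, treat separable code words, and give the bound for arbitrary dimension. Averaged channels follow in Section \ref{averaged}. The calculations for a single qubit are collected in the appendices.

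\subsection{Notation}
Logarithms are natural. The Pauli matrices are $\mathsf X,\mathsf Y,\mathsf Z$, and $\Phi$ is the standard normal distribution function. Complex powers are principal values. We write $H^p$ for the Hardy spaces of the upper half-plane. Thus $H^2\subset L^2(\rr)$ consists of the functions
\begin{equation}\label{hardy}
f(\xi)=(2\pi)^{-1/2}\int_0^\infty F(x)e^{ix\xi}\,dx,\qquad F\in L^2(0,\infty).
\end{equation}
The Airy function is $\Ai(x)=\frac1{2\pi}\int e^{i(\xi^3/3+x\xi)}d\xi$.

\section{Short Overview of the Second-Order Theory}\label{overview}
For a discrete memoryless channel and a fixed error $\lambda<1/2$, the largest code has logarithmic size
\begin{equation}\label{strassen}
nC+\sqrt{nV}\,\Phi^{-1}(\lambda)+o(\sqrt n),
\end{equation}
where $V$ is the dispersion \cite{strassen,ppv}. Tomamichel and Tan \cite{tt} proved (\ref{strassen}) for classical-quantum channels and for product-state codes on arbitrary quantum channels. Recent work allows entangled inputs for further classes of single channels \cite{sf,lownoise}. Polyanskiy \cite{pol} found the $\sqrt n$ term for classical compound channels under regularity assumptions. Terms of order $n^{1/3}$ are known classically for certain channels of zero dispersion when $\lambda>1/2$ \cite{ppv}, a regime disjoint from ours.

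The minimal entropy sum of two qubit measurements was found in \cite{sanchez,gmr}. Schwonnek \cite{schwonnek} proved that minimal entropy sums of two bases are additive, using the multiplicativity of $\ell^q\to\ell^{q'}$ norms. These results concern the first order. We use the same multiplicativity, but at a complex angle between the bases and to third order in the exponent.

Expressing uncertainty through the angle between two projections goes back to Landau and Pollak \cite{lp}. Polyanskiy and Samorodnitsky \cite{ps} obtained the sharp exponential-scale trade-off for the Fourier transform on the cube when one of the two sets is a Hamming ball. Weinberger \cite{weinberger} uses the Airy kernel to construct examples with a cube-root remainder in a related problem for low-degree polynomials. Our states are spin-squeezed \cite{ku}, and the balance leading to fluctuations of order $n^{1/3}$ is that of planar squeezing \cite{hpdr}. To our knowledge, neither the coding theorems below nor the exact uncertainty relation for two arbitrary sets has appeared before.

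\section{Compound Measurement Channels}\label{model}
An orthonormal basis $\{e_y\}$ of $\cc^d$ defines the channel that maps a state $\rho$ to the distribution $y\mapsto\langle e_y,\rho e_y\rangle$. Let $T$ be a set of such channels. One unknown member of $T$, called the branch, acts on all $n$ inputs.

A \emph{code} of size $M$ consists of states $\rho_1,\dots,\rho_M$ on $(\cc^d)^{\otimes n}$ and a possibly randomized decoder. Let $M(n,\lambda)$ be the largest size for which every message has error probability at most $\lambda$ on every branch. Let $M_{\rm sep}(n,\lambda)$ be the same quantity for fully separable code words. The \emph{average error criterion} averages over the messages, separately for each branch. The capacity $C(T)$ is the supremum of the rates achievable with vanishing error.

For $d=2$ let $\cN_\alpha$ be the measurement in the basis
\[
e^\alpha_0=(\cos\tfrac\alpha2,\ \sin\tfrac\alpha2),\qquad e^\alpha_1=(-\sin\tfrac\alpha2,\ \cos\tfrac\alpha2).
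\]
Up to a unitary and a relabelling of outcomes, two qubit measurements that are neither equal nor mutually unbiased form the set
\[
T_\theta=\{\cN_\theta,\cN_{-\theta}\},\qquad 0<\theta<\pi/4 .
\]
We fix such a $\theta$ from now on.

Let $h(\omega)$ be the entropy of $p_\omega=(\cos^2\frac\omega2,\sin^2\frac\omega2)$, and put
\[
k(\omega)=\sin\omega\,\artanh(\cos\omega),\qquad b(\omega)=\cos\omega\,\artanh(\cos\omega).
\]
Then $h'=k$ and $k'=b-1$. Under $p_\omega$, the first three cumulants of $-\ln p_\omega$ are $h$, $k^2$ and $2bk^2$. The following fact is essentially that of \cite{sanchez,gmr}. A short proof is in Appendix \ref{appA}.

\begin{lemma}\label{minimizers}
There is a unique $\gamma\in[0,\theta)$ such that the sum of the output entropies of $\cN_\theta$ and $\cN_{-\theta}$ is minimized exactly at the pure states $e_0^{\pm\gamma},e_1^{\pm\gamma}$. It satisfies $k(\theta-\gamma)=k(\theta+\gamma)$. Moreover, $\gamma=0$ if and only if $b(\theta)\ge1$, that is, $\theta\le0.585\ldots$
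\end{lemma}

Set $\omega_1=\theta-\gamma$ and $\omega_2=\theta+\gamma$. Let $\bar h,\bar k,\bar b$ be the arithmetic means of $h,k,b$ over these two points. All three are positive. We define
\begin{equation}\label{constants}
C=\ln2-\bar h,\qquad \kappa_2=\bar k^2,\qquad \kappa_3=2\bar b\bar k^2,\qquad \sigma_n=(2\kappa_3n)^{1/3}.
\end{equation}
Finally, let $\Lambda(s)$ be the norm of the operator
\[
(\mathcal A_sF)(x)=\int_0^\infty\Ai(x+y+s)F(y)\,dy\qquad\text{on }L^2(0,\infty).
\]
Its square is the Airy-kernel operator of random matrix theory \cite{tw}. Substituting (\ref{hardy}), first for $F\in C_c^\infty(0,\infty)$ and then by density, gives
\begin{equation}\label{lambda}
\Lambda(s)=\sup\Big\{\Big|\int e^{i(\xi^3/3+s\xi)}f_1f_2\,d\xi\Big| : f_1,f_2\in H^2,\ \|f_1\|_2=\|f_2\|_2=1\Big\}.
\end{equation}
The function $\Lambda$ is a continuous, strictly decreasing bijection from $\rr$ to $(0,1)$; see Appendix \ref{appA}.

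\begin{theorem}\label{main}
Let $0<\theta<\pi/4$ and $0<\lambda<1/2$. The compound channel $T_\theta$ satisfies
\begin{align}
\ln M(n,\lambda)&=nC+\Big(\frac{\kappa_3n}{4}\Big)^{1/3}\Lambda^{-1}(1-2\lambda)+o(n^{1/3}),\label{cube}\\
\ln M_{\rm sep}(n,\lambda)&=nC+(\kappa_2n)^{1/2}\,\Phi^{-1}(\lambda)+o(n^{1/2}).\label{square}
\end{align}
Both formulas also hold for the average error criterion, and if the receiver knows the branch. If $b(\theta)\ge1$, then (\ref{cube}) also holds for the infinite set $\{\cN_\alpha:|\alpha|\le\theta\}$.
\end{theorem}
\begin{IEEEproof}
Note that $(\kappa_3n/4)^{1/3}=\sigma_n/2$. The two inequalities in (\ref{cube}) are Theorems \ref{direct} and \ref{converse}. Formula (\ref{square}) is proved in Section \ref{separable}.
\end{IEEEproof}

\begin{remark}
The Hilbert--Schmidt bound gives $\Lambda(0)^2\le\int_0^\infty x\Ai(x)^2dx=(6\sqrt3\pi)^{-1}$, so $\Lambda(0)<0.18$. The second term in (\ref{cube}) is therefore negative for $\lambda\le0.4$.

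The restriction $\lambda<1/2$ is necessary. Encode $c\in\{0,1\}^n$ as the equal mixture of the corresponding product vectors of the two bases. This gives $2^n$ messages with maximum error at most $1/2$.
\end{remark}

\section{A Sharp Uncertainty Relation for Tensor Powers}\label{uncertainty}
For $A\subset\{0,1\}^n$ let $P^\alpha_A$ be the projection onto the span of the vectors $e^\alpha_{y_1}\otimes\dots\otimes e^\alpha_{y_n}$ with $y\in A$. Define
\[
\Gamma_n(r)=\max\big\{\|P^{\theta}_{A_+}P^{-\theta}_{A_-}\| : |A_+|\,|A_-|\le e^r\big\}.
\]
Such norms control how well one state can pass two tests. For $0<\mu<1$ let $g_\mu(c)$ be the larger eigenvalue of
\[
\begin{pmatrix}\mu&c\sqrt{\mu(1-\mu)}\\ c\sqrt{\mu(1-\mu)}&1-\mu\end{pmatrix}.
\]
Any two nonzero projections satisfy
\begin{equation}\label{twoproj}
\|\mu P+(1-\mu)Q\|=g_\mu(\|PQ\|),\qquad g_{1/2}(c)=\tfrac12(1+c).
\end{equation}
Indeed, both sides of the first identity equal the squared norm of the map $(u,w)\mapsto\sqrt\mu\,u+\sqrt{1-\mu}\,w$ on $\operatorname{ran}P\oplus\operatorname{ran}Q$. The inequality ``$\le$'' also holds if a projection is zero.

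\begin{theorem}\label{ur}
For $0<\theta<\pi/4$ and every $s\in\rr$,
\[
\lim_{n\to\infty}\Gamma_n(2n\bar h-s\sigma_n)=\Lambda(s).
\]
\end{theorem}

The two inequalities are proved in the next two subsections.

\subsection{The Upper Bound}
For $\vartheta\in\cc$ and $0<t<1/2$ put $1/q=1/2+t$ and
\[
R(\vartheta)=\mathsf Ze^{i\vartheta\mathsf Y}=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix},\qquad
B(\vartheta,t)=\max_{a_1,a_2\in\cc^2\setminus\{0\}}\frac{|a_1^{T}R(\vartheta)a_2|}{\|a_1\|_q\|a_2\|_q}.
\]
Apart from the sign of its second row, $R(\theta)$ is the matrix $(\langle e^\theta_y,e^{-\theta}_z\rangle)_{y,z}$. The number $B(\vartheta,t)$ is the norm of $R(\vartheta)$ from $\ell^q$ to its dual $\ell^{q'}$. Since $q\le q'$, Minkowski's inequality shows that $R(\vartheta)^{\otimes n}$ has norm $B(\vartheta,t)^n$; see \cite[Lemma 2]{beckner}.

\begin{lemma}\label{expansion}
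For each $K>0$, uniformly over $|\zeta|\le Kt^2$ as $t\downarrow0$,
\[
\ln B(\theta+\zeta,t)\le-2\bar ht-2\bar kt\re\zeta+\frac{(\im\zeta)^2}{4\bar bt}+\frac43\bar b\bar k^2t^3+o(t^3).
\]
\end{lemma}

The proof is in Appendix \ref{appB}. Used only at $\zeta=0$, this estimate would give nothing for $s\le0$, which is the range of small error probabilities. The next lemma extracts the sharp constant from the estimates at all complex $\zeta$ together.

\begin{lemma}\label{pw}
Let $\nu$ be a complex measure on $\rr$ of total variation at most $1$. Suppose that $\Theta(x)=\int e^{ix\xi}d\nu(\xi)$ extends to an entire function with
\begin{equation}\label{growth}
|\Theta(z)|\le\exp\big(-\tfrac23\re\,(z+s)^{3/2}\big)\qquad(z\in\cc).
\end{equation}
Then $|\Theta(0)|\le\Lambda(s)$.
\end{lemma}
\begin{IEEEproof}
Put $d\tilde\nu=e^{-i(\xi^3/3+s\xi)}d\nu$. We claim that
\begin{equation}\label{onesided}
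\int e^{ia\xi}d\tilde\nu(\xi)=0\qquad\text{for all }a>0.
\end{equation}
Given (\ref{onesided}), the theorem of F. and M. Riesz says that $\tilde\nu$ has a density $g\in H^1$. Every such function factors as $g=f_1f_2$ with $f_j\in H^2$ and $\|f_1\|_2\|f_2\|_2=\|g\|_1$; see \cite[Ch.~II]{garnett} for both facts. Here $\|g\|_1\le1$ and $\Theta(0)=\int e^{i(\xi^3/3+s\xi)}g\,d\xi$, so (\ref{lambda}) gives the assertion.

To prove (\ref{onesided}) we use three standard properties of the Airy function \cite[Ch.~9]{dlmf}. With $\varpi=e^{2\pi i/3}$ and an absolute constant $K$, they are
\begin{align*}
&\textstyle\int_\rr e^{wx}\Ai(x)\,dx=e^{w^3/3}&&(\re w>0),\\
&\Ai(z)+\varpi\Ai(\varpi z)+\bar\varpi\Ai(\bar\varpi z)=0&&(z\in\cc),\\
&|\Ai(z)|\le K\exp(-\tfrac23\re z^{3/2})&&(|\arg z|\le2\pi/3).
\end{align*}
Fix $a>0$. For $0<\delta<1$, the first property and Fubini's theorem give
\[
I(\delta):=\int_\rr\Theta(x+a-s)\Ai(x)e^{\delta x}dx=\int e^{i(a-s)\xi+(\delta+i\xi)^3/3}\,d\nu(\xi).
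\]
The last integrand has modulus at most $e^{1/3}$. Hence $I(\delta)$ tends to the left side of (\ref{onesided}) as $\delta\downarrow0$.

By the other two properties, $\Ai=E_++E_-$, where $E_+(z)=-\bar\varpi\Ai(\bar\varpi z)$ and $E_-(z)=-\varpi\Ai(\varpi z)$ satisfy $|E_\pm(z)|\le K\exp(\frac23\re z^{3/2})$ for $\pm\im z\ge0$. Since $\re\sqrt{z+r}$ is nondecreasing in $r$,
\[
\tfrac23\re\big((z+a)^{3/2}-z^{3/2}\big)=\int_0^a\re\sqrt{z+r}\,dr\ge a\re\sqrt z .
\]
Together with (\ref{growth}) this yields
\[
|\Theta(z+a-s)E_\pm(z)e^{\delta z}|\le Ke^{\delta\re z-a\re\sqrt z}\qquad(\pm\im z\ge0).
\]

Fix $x_0>0$. Apply Cauchy's theorem to the $E_+$ term on the rectangle $[-L,x_0]\times[0,L]$, and to the $E_-$ term on its mirror image. The left sides contribute $O(Le^{-\delta L})$. The sides at height $\pm L$ contribute $o(1)$ as $L\to\infty$, by dominated convergence with majorant $Ke^{\delta x}$. Using also $|\Theta|\le1$ on $\rr$, we obtain
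\[
|I(\delta)|\le2Ke^{\delta x_0}\int_0^\infty e^{-a\re\sqrt{x_0+iy}}\,dy+\int_{x_0}^\infty|\Ai(x)|e^x\,dx .
\]
Let first $\delta\downarrow0$ and then $x_0\to\infty$. Because $\re\sqrt{x_0+iy}\ge\max\{\sqrt{x_0},\sqrt{y/2}\}$, the right side tends to zero. This proves (\ref{onesided}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{ur}]
Choose sets $A_\pm$ attaining $\Gamma_n(2n\bar h-s\sigma_n)$. This number equals $|u^TR(\theta)^{\otimes n}w|$ for some unit vectors $u,w$ supported on $A_+,A_-$, respectively. Define the entire function
\[
\Theta_n(z)=u^TR\Big(\theta+\frac{\sigma_nz}{2\bar kn}\Big)^{\otimes n}w=u^TR(\theta)^{\otimes n}\exp\Big(iz\,\frac{\sigma_n}{2\bar kn}\sum_{l=1}^n\mathsf Y_l\Big)w .
\]
By the spectral theorem and the Cauchy--Schwarz inequality, $\Theta_n(z)=\int e^{iz\xi}d\nu_n$ for a measure $\nu_n$ of total variation at most $1$.

Fix $\tau>0$ and take $t=\tau/\sigma_n$. H\"older's inequality gives $\|u\|_q\|w\|_q\le(|A_+||A_-|)^t$. Since $\sigma_n^3=4\bar b\bar k^2n$, the shift $\zeta=\sigma_nz/(2\bar kn)$ is $O(t^2)$ for bounded $z$. Multiplicativity and Lemma \ref{expansion} now give, locally uniformly in $z=x+iy$,
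\begin{equation}\label{tau}
\ln|\Theta_n(z)|\le t(2n\bar h-s\sigma_n)+n\ln B(\theta+\zeta,t)\le\frac{\tau^3}3-\tau(x+s)+\frac{y^2}{4\tau}+o(1).
\end{equation}

Pass to a subsequence along which $|\Theta_n(0)|$ tends to its upper limit. By (\ref{tau}) and Montel's theorem we may assume that $\Theta_n\to\Theta$ locally uniformly. We may also assume that $\nu_n\to\nu$ vaguely. Testing against Schwartz functions shows that $\Theta$ is the Fourier transform of $\nu$ on $\rr$.

If $z+s\notin(-\infty,0]$, write $z+s=(\tau+i\eta)^2$ with $\tau>0$. For this $\tau$ the right side of (\ref{tau}) tends to $-\frac23(\tau^3-3\tau\eta^2)=-\frac23\re\,(z+s)^{3/2}$. By continuity (\ref{growth}) holds everywhere, and Lemma \ref{pw} gives $|\Theta(0)|\le\Lambda(s)$.
\end{IEEEproof}

\subsection{Squeezed States and the Lower Bound}
On $L^2(\rr)$ let $D=-i\,d/d\xi$, and consider the self-adjoint operators
\[
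\mathcal H_\pm=\tfrac12\xi^2\pm D=\pm e^{\mp i\xi^3/6}De^{\pm i\xi^3/6}.
\]
Their spectra are absolutely continuous. Let $\Pi_\pm$ be their spectral projections for $(-\infty,-s/2]$. With $\phi=\xi^3/6+s\xi/2$, the range of $\Pi_-$ is $e^{i\phi}H^2$, and the range of $\Pi_+$ consists of the complex conjugates of these functions. Hence, by (\ref{lambda}),
\begin{equation}\label{limitangle}
\|\Pi_+\Pi_-\|=\Lambda(s).
\end{equation}

We embed this pair of operators into $n$ qubits. Let $n$ be even, and split the qubits into two halves $r=1,2$. The symmetric subspace of each half carries spin $j=n/4$. Its spin operators $J^r_x,J^r_y,J^r_z$ are one half of the sums of the Pauli matrices over that half. Put
\[
N_r=j-J_z^r,\qquad J=J_x^1+J_x^2 .
\]
We use the eigenbasis $|m\rangle$ of $J_y^r$, with phases such that
\begin{equation}\label{ladder}
(J^r_z+iJ^r_x)|m\rangle=\sqrt{(j-m)(j+m+1)}\;|m+1\rangle .
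\end{equation}
Fix $\chi\in C_c^\infty(\rr)$ with $\|\chi\|_2=1$. Let $L_n=\bar kn/\sigma_n$ and $c_n=(2/(L_n\sqrt n))^{1/2}$. For $f\in C_c^\infty(\rr)$ define
\[
V_nf=c_n\sum_{m_1,m_2}f\Big(\frac{m_1+m_2}{L_n}\Big)\chi\Big(\frac{m_1-m_2}{\sqrt n}\Big)|m_1\rangle\otimes|m_2\rangle .
\]

\begin{lemma}\label{embedding}
For $f,g\in C_c^\infty(\rr)$ we have $\langle V_nf,V_ng\rangle\to\langle f,g\rangle$, and in norm
\[
N_rV_nf=\frac{\sigma_n}{8\bar b}V_n(\xi^2f)+O(n^{1/6}),\qquad JV_nf=-\frac{\sigma_n}{2\bar k}V_n(Df)+O(n^{1/6}).
\]
The error terms are uniform over functions with a common compact support and a common bound on the $C^2$ norm. In particular,
\begin{equation}\label{squeezed}
\|(N_1+N_2)V_nf\|+\|JV_nf\|=O(n^{1/3}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first assertion is the convergence of Riemann sums. Let $F(m_1,m_2)$ be the smooth function giving the coefficients of $V_nf$. It has $F=O(c_n)$, first derivatives $O(c_nn^{-1/2})$ and second derivatives $O(c_n/n)$. There are $O(c_n^{-2})$ lattice points within distance one of its support. At these points $m_r=L_n\xi/2+O(\sqrt n)=O(n^{2/3})$, where $\xi=(m_1+m_2)/L_n$.

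In this range the square root in (\ref{ladder}), at $m_r$ or at $m_r-1$, equals $j-m_r^2/(2j)+O(1)$. Taylor's formula therefore gives, pointwise,
\[
N_rF=\frac{m_r^2}{2j}F+O(c_n),\qquad J^r_xF=ij\,\partial_rF+O(c_n).
\]
Now $m_r^2/(2j)=\sigma_n\xi^2/(8\bar b)+O(n^{1/6})$. The operator $\partial_1+\partial_2$ annihilates the factor $\chi$ and acts on $f$ as $(2/L_n)\,d/d\xi$, with $2j/L_n=\sigma_n/(2\bar k)$. Summing the squared errors proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{states}
Let $f\in C_c^\infty(\rr)$ be a unit vector and $s\in\rr$. For large even $n$ there are unit vectors $\Psi_n$ and sets $A_\pm$ with
\[
|A_\pm|\le e^{n\bar h-s\sigma_n/2},\qquad \langle\Psi_n,P^{\pm\theta}_{A_\pm}\Psi_n\rangle\to\langle f,\Pi_\pm f\rangle .
\]
If $\gamma=0$, then $A_+=A_-=:A$ is a Hamming ball, and
\begin{equation}\label{arc}
\liminf_n\ \inf_{|\alpha|\le\theta}\langle\Psi_n,P^\alpha_A\Psi_n\rangle\ge\min_\pm\langle f,\Pi_\pm f\rangle .
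\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $U=e^{-i\gamma(J_y^1-J_y^2)}$ and $\Psi_n=UV_nf/\|V_nf\|$. Let $Q_\pm$ be the output distributions of $\cN_{\pm\theta}^{\otimes n}$ on the product vector $(e_0^\gamma)^{\otimes n/2}\otimes(e_0^{-\gamma})^{\otimes n/2}$. The sets
\[
A_\pm=\{y:-\ln Q_\pm(y)\le n\bar h-s\sigma_n/2\}
\]
have the required size.

Let $S_\pm$ be the observable that takes the value $(-\ln Q_\pm(y)-n\bar h)/\sigma_n$ on the outcome $y$ of $\cN_{\pm\theta}^{\otimes n}$. Conjugation by $U$ turns the measurement angles on the two halves into $(\omega_1,\omega_2)$ for the branch $\theta$, and into $(-\omega_2,-\omega_1)$ for the branch $-\theta$. On one qubit,
\[
-\sum_y\ln p_\omega(y)\,|e_y^\omega\rangle\langle e_y^\omega|=h(\omega)+b(\omega)(1-\mathsf Z)-k(\omega)\mathsf X .
\]
Since $k(\omega_1)=k(\omega_2)=\bar k$, it follows that
\begin{align*}
\sigma_nU^*S_+U&=2b(\omega_1)N_1+2b(\omega_2)N_2-2\bar kJ,\\
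\sigma_nU^*S_-U&=2b(\omega_2)N_1+2b(\omega_1)N_2+2\bar kJ.
\end{align*}
Lemma \ref{embedding} gives, with the uniformity stated there,
\begin{equation}\label{intertwine}
\|S_\pm UV_nf-UV_n\mathcal H_\pm f\|\to0 .
\end{equation}

The function $e^{i\tau\mathcal H_\pm}f$ is a translate of $f$ multiplied by a smooth phase. Thus (\ref{intertwine}) holds for it uniformly over bounded $\tau$. Integrating the derivative of $e^{-i\tau S_\pm}UV_ne^{i\tau\mathcal H_\pm}f$ with respect to $\tau$, we find
\[
\langle\Psi_n,e^{i\tau S_\pm}\Psi_n\rangle\to\langle f,e^{i\tau\mathcal H_\pm}f\rangle .
\]
By L\'evy's continuity theorem, the law of $S_\pm$ converges to the spectral measure of $\mathcal H_\pm$ in $f$. This measure has no atoms, so the first assertion follows.

Now let $\gamma=0$. Then $U=1$ and $Q_\pm=p_\theta^{\otimes n}$. The Hamming weight of the output of $\cN_\alpha^{\otimes n}$ is the observable
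\[
n\sin^2\tfrac\alpha2+G_\alpha,\qquad G_\alpha=\cos\alpha\,(N_1+N_2)-\sin\alpha\,J .
\]
With $\ell=2\artanh(\cos\theta)$, the ball $A$ has radius $n\sin^2\frac\theta2-s\sigma_n/(2\ell)$, and $S_\pm=\ell G_{\pm\theta}/\sigma_n$. It suffices to check (\ref{arc}) along subsequences with $\alpha_n\to\alpha$ and $|\alpha_n|\le\theta$. If $|\alpha|<\theta$, the probability of $A$ tends to one by (\ref{squeezed}) and Chebyshev's inequality. If $\alpha=\pm\theta$, then (\ref{squeezed}) shows that $\ell G_{\alpha_n}/\sigma_n$ also satisfies (\ref{intertwine}), so it has the same limit law as $S_\pm$. Since $\sin^2\frac{\alpha_n}2\le\sin^2\frac\theta2$, we obtain (\ref{arc}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{ur}]
By Lemma \ref{states} and (\ref{twoproj}), the lower limit along even $n$ is at least $\langle f,(\Pi_++\Pi_-)f\rangle-1$. The supremum over $f$ is $\Lambda(s)$ by (\ref{twoproj}) and (\ref{limitangle}). For odd $n$, use the sets $A_\pm\times\{0,1\}$ constructed for $n-1$ and some $s'>s$, and let $s'\downarrow s$.
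\end{IEEEproof}

\section{Code Sizes of Compound Measurement Channels}\label{coding}

\subsection{The Direct Part}
One good state generates a good code by the standard argument with random linear codes.

\begin{lemma}\label{linear}
Let $\Psi$ be a unit vector on $n$ qubits and let $A\subset\{0,1\}^n$ be nonempty. There is a code of size at least $2^n/(2n^3|A|)$ whose maximum error on every $\cN_\alpha$ with $|\alpha|\le\theta$ is at most $1-\langle\Psi,P_A^\alpha\Psi\rangle+2/n$. If $\Psi$ is a product vector, so are the code words.
\end{lemma}
\begin{IEEEproof}
The matrix $\mathsf Y$ exchanges $e_0^\alpha$ and $e_1^\alpha$ up to phases, for every $\alpha$. The input $(\mathsf Y^{c_1}\otimes\dots\otimes\mathsf Y^{c_n})\Psi$ therefore produces the output $c+z$ modulo $2$, where $z$ is distributed as the output for $\Psi$.

Let $c$ range over the kernel of a uniformly random binary matrix with $\lceil\log_2(n^3|A|)\rceil$ rows. Decode $y$ to the unique $c$ with $y+c\in A$, if there is one. An error requires that $z\notin A$, or that some element of $A\setminus\{z\}$ has the same syndrome as $z$. Neither event depends on $c$. Let $\delta(\alpha)$ be the probability of the second. Its mean over the matrix is at most $n^{-3}$.

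Choose $n^2$ points that approximate every $\alpha\in[-\theta,\theta]$ within $n^{-2}$. For some matrix, the sum of $\delta$ over these points is at most $1/n$. Changing $\alpha$ by $\varepsilon$ amounts to moving $\Psi$ by at most $n|\varepsilon|/2$ in norm, which changes probabilities by at most $n|\varepsilon|$. Hence $\delta\le2/n$ on the whole interval.
\end{IEEEproof}

\begin{theorem}[Direct Part]\label{direct}
Let $0<\lambda<1/2$ and $\Lambda(s)>1-2\lambda$. Then $T_\theta$ satisfies
\[
\ln M(n,\lambda)\ge nC+s\sigma_n/2-O(\ln n).
\]
If $b(\theta)\ge1$, the same holds for $\{\cN_\alpha:|\alpha|\le\theta\}$.
\end{theorem}
\begin{IEEEproof}
Discarding one channel use changes the bound by $O(1)$, so let $n$ be even. By (\ref{limitangle}) there are unit vectors $f_\pm\in\operatorname{ran}\Pi_\pm$ with $\langle f_+,f_-\rangle=c>1-2\lambda$. Their normalized sum has squared overlap $(1+c)/2>1-\lambda$ with each of them. Approximating it, we find a unit vector $f\in C_c^\infty(\rr)$ with $\langle f,\Pi_\pm f\rangle>1-\lambda$ for both signs. Apply Lemma \ref{linear} to the vector $\Psi_n$ and the set $A=A_+\cup A_-$ of Lemma \ref{states}. The last assertion follows from (\ref{arc}).
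\end{IEEEproof}

\subsection{The Converse}

\begin{lemma}\label{packing}
Consider a code of size $M$ for $T_\theta$, whose decoder may depend on the branch. Let $\varepsilon_\pm$ be its average errors on $\cN_{\pm\theta}$, and let $0<\mu<1$. There are a code word $\rho$ and sets with $|A_\pm|\le n2^n/M$ such that
\[
1-\mu\varepsilon_+-(1-\mu)\varepsilon_-\le\tr\rho\big(\mu P^\theta_{A_+}+(1-\mu)P^{-\theta}_{A_-}\big)+2/n .
\]
\end{lemma}
\begin{IEEEproof}
Replace each decoder by the deterministic maximum likelihood decoder. This does not increase $\varepsilon_\pm$. On each branch the decoding sets are disjoint, so at most $M/n$ of them have more than $n2^n/M$ elements. The messages with such a set contribute at most $2/n$ to the weighted success probability. Take the best remaining message.
\end{IEEEproof}

\begin{theorem}[Converse]\label{converse}
Every sequence of codes for $T_\theta$ with $\ln M_n\ge nC+s\sigma_n/2$ satisfies, for each $0<\mu<1$,
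\[
\liminf_n\big(\mu\varepsilon_++(1-\mu)\varepsilon_-\big)\ge1-g_\mu(\Lambda(s)).
\]
In particular, $\liminf_n\max_\pm\varepsilon_\pm\ge(1-\Lambda(s))/2$. This holds along any sequence of block lengths tending to infinity, and also if the receiver knows the branch.
\end{theorem}
\begin{IEEEproof}
Let $s'<s$. For large $n$ the sets in Lemma \ref{packing} satisfy $|A_+||A_-|\le n^2e^{2n\bar h-s\sigma_n}\le e^{2n\bar h-s'\sigma_n}$. By (\ref{twoproj}) and Theorem \ref{ur}, the weighted success probability is at most $g_\mu(\Lambda(s'))+o(1)$. Let $s'\uparrow s$.
\end{IEEEproof}

\subsection{Separable Code Words}\label{separable}
\begin{IEEEproof}[Proof of (\ref{square})]
For the direct part let $n$ be even, and take the product vector with output distributions $Q_\pm$ from the proof of Lemma \ref{states}. Under $Q_\pm$, the variable $-\ln Q_\pm$ has mean $n\bar h$ and variance $n\bar k^2$. The set on which it is at most $n\bar h+x\bar k\sqrt n$ thus has probability tending to $\Phi(x)$, and size at most $e^{n\bar h+x\bar k\sqrt n}$. Apply Lemma \ref{linear} to the union of the two sets, for any $x>\Phi^{-1}(1-\lambda)$.

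For the converse fix $x>0$. Let $P_\pm$ be the output distributions of an arbitrary pure product state, and let $|A_\pm|\le e^{n\bar h+x\bar k\sqrt n}$. We show that
\begin{equation}\label{sepbound}
\limsup_n\tfrac12\big(P_+(A_+)+P_-(A_-)\big)\le\Phi(x).
\end{equation}
Every distribution $P$ satisfies $P(A)\le P\{-\ln P\le\ln(n|A|)\}+1/n$. Write the entropies of $P_\pm$ as $n\bar h+d_\pm\bar k\sqrt n$. Lemma \ref{minimizers} gives $d_++d_-\ge0$. After passing to a subsequence there are two cases.

If one of $d_\pm$ tends to $+\infty$, the corresponding probability tends to zero by Chebyshev's inequality. The upper limit is then at most $1/2\le\Phi(x)$.

Otherwise both $d_\pm$ converge to finite limits, which we denote by the same letters. The mean entropy sum of the factors then tends to its minimum $2\bar h$. By compactness, all but $o(n)$ factors lie in any given neighbourhood of the minimizers. Hence the variance of $-\ln P_\pm$ is $n\bar k^2+o(n)$. The summands have uniformly bounded third absolute moments, so Lyapunov's central limit theorem bounds the upper limit by
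\[
\tfrac12\big(\Phi(x-d_+)+\Phi(x-d_-)\big)\le\tfrac12\big(\Phi(x-d_+)+\Phi(x+d_+)\big)\le\Phi(x).
\]
The last step uses $x>0$.

This proves (\ref{sepbound}), which extends to separable states by convexity. Now choose $0<x<\Phi^{-1}(1-\lambda)$. Lemma \ref{packing} shows that, for large $n$, every separable code with average errors at most $\lambda$ has $\ln M\le nC-x\bar k\sqrt n+\ln n$.
\end{IEEEproof}

\subsection{Two Bases in Arbitrary Dimension}
The removal of the $\sqrt n$ loss does not depend on the symmetry of the qubit example.

\begin{theorem}\label{general}
Let $T=\{\mathcal M_1,\mathcal M_2\}$ consist of the measurements in any two orthonormal bases of $\cc^d$, where $2\le d<\infty$. Then $C(T)$ equals the product-state capacity, and for every fixed $\lambda\in(0,1)$
\[
\ln M(n,\lambda)\ge nC(T)-O(n^{1/3}\ln n).
\]
\end{theorem}
\begin{IEEEproof}
For an input ensemble let $I_t$ be the mutual information between its label and the output of $\mathcal M_t$. The product-state capacity is $C_1=\sup\min_tI_t$ \cite{bb}.

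\emph{The capacity.} We use the conditioning familiar from converses for broadcast channels \cite{ck}. Let $W$ be the uniform message of a code, and let $Y_l,Z_l$ be the outcomes of $\mathcal M_1,\mathcal M_2$ at position $l$. The label $W_l=(W,Y_{<l},Z_{>l})$ is obtained without measuring position $l$, so it defines an ensemble of states at that position. The chain rule, applied in the two opposite orders, gives
\[
I(W;Y^n)\le\sum_lI(W_l;Y_l),\qquad I(W;Z^n)\le\sum_lI(W_l;Z_l).
\]
Mixing the $n$ ensembles shows that the smaller left side is at most $nC_1$. By Fano's inequality, $C(T)=C_1$.

\emph{Stationarity.} Pure states suffice in the definition of $C_1$. The pair $(I_1,I_2)$ depends continuously on the mean state and the two mean output entropies. By compactness and Carath\'eodory's theorem there is therefore a finite optimal ensemble $\{p_x,\psi_x\}$ with all $p_x>0$. Denote its output distributions by $P_t(\cdot|x)$ and their means by $\pi_t$.

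Each $I_t$ is concave in the ensemble. By separation, our ensemble maximizes $\mu_1I_1+\mu_2I_2$, with value $C_1$, for some probability vector $(\mu_1,\mu_2)$. We may take both weights positive: if one vanishes, then $C_1=\ln d=I_1=I_2$ and any weights will do. Differentiating with respect to the weight of an added state gives the usual optimality condition for the relative entropies,
\begin{equation}\label{kkt}
\sum_t\mu_tD(\mathcal M_t(\psi)\|\pi_t)\le C_1\quad\text{for all }\psi,\qquad\text{with equality at each }\psi_x .
\end{equation}
In particular, both $\pi_t$ have full support.

Put $\imath_t(x,y)=\ln(P_t(y|x)/\pi_t(y))$ if $P_t(y|x)>0$, and $\imath_t(x,y)=-\ln n$ otherwise. Let $O_{t,x}$ be diagonal in the $t$-th basis, with eigenvalues $\imath_t(x,y)-D(P_t(\cdot|x)\|\pi_t)$. The vector $O_{t,x}\psi_x$ is orthogonal to $\psi_x$ and does not depend on $n$. The function $|z|^2\ln|z|^2$ is continuously differentiable on $\cc$, so we may differentiate (\ref{kkt}) at $\psi_x$ along the unit sphere. The result is
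\[
\mu_1O_{1,x}\psi_x+\mu_2O_{2,x}\psi_x=0 .
\]
Hence there are one unit vector $v_x\perp\psi_x$ and real numbers $\beta_{t,x}$ such that
\[
O_{t,x}=\beta_{t,x}\big(|v_x\rangle\langle\psi_x|+|\psi_x\rangle\langle v_x|\big)+O'_{t,x}\qquad(t=1,2),
\]
where $O'_{t,x}$ is Hermitian, annihilates $\psi_x$, and has norm $O(\ln n)$.

\emph{Squeezing.} Let $n_x=2\lfloor np_x/2\rfloor$. Identify $\psi_x,v_x$ with the standard basis of a qubit, and let $\Psi_x$ be the normalized vector $V_{n_x}f$, for any fixed $\theta$ and $f\ne0$. Let $N$ count the positions that are orthogonal to $\psi_x$. On our qubit subspace, $N=N_1+N_2$.

The sum of $O'_{t,x}$ over the $n_x$ positions commutes with $N$, and its absolute value is at most $\|O'_{t,x}\|N$. The off-diagonal parts sum to $2\beta_{t,x}J$. By (\ref{squeezed}), the sum of the $O_{t,x}$ therefore maps $\Psi_x$ to a vector of norm $O(n^{1/3}\ln n)$, for both values of $t$.

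\emph{Coding.} Discard $O(1)$ channel uses, and consider the words $\mathbf x$ in which each $x$ occurs $n_x$ times. Send $\mathbf x$ by placing $\Psi_x$ on the positions of the letter $x$, for each $x$. Extend $\imath_t$ additively to words. Since $I_t\ge C_1$, Chebyshev's inequality gives a constant $K$ such that, on branch $t$,
\[
\imath_t(\mathbf x,\mathbf y)\ge r:=nC_1-Kn^{1/3}\ln n
\]
with probability at least $1-\lambda/8$.

Draw the code words independently and uniformly from this composition class. Their law is at most $n^{O(1)}$ times the product law with marginal $p$. Also $\sum_xp_xe^{\imath_t(x,y)}\le1+1/n$ for every $y$. By Markov's inequality, a word independent of the output reaches the threshold $r$ for some $t$ with probability at most $n^{O(1)}e^{-r}$.

Decode to the unique message with $\max_t\imath_t\ge r$. For a suitable size $M=e^r/n^{O(1)}$, the expected sum of the two average errors is at most $\lambda/2$. Fix a code with this property and keep the better half of its messages.
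\end{IEEEproof}

\section{Averaged Channels}\label{averaged}
Suppose now that the branch is drawn once, with known probabilities, as in \cite{dd,bb}. The channel of block length $n$ is then $\mu\,\cN_\theta^{\otimes n}+(1-\mu)\,\cN_{-\theta}^{\otimes n}$. Let $M_\mu(n,\lambda)$ be its largest code size at error $\lambda$. The capacity does not depend on $\mu\in(0,1)$, but the second-order term does.

\begin{theorem}
Let $0<\theta<\pi/4$ and $0<\lambda<\min\{\mu,1-\mu\}$. For both the maximum and the average error criterion,
\[
\ln M_\mu(n,\lambda)=nC+\Big(\frac{\kappa_3n}4\Big)^{1/3}\Lambda^{-1}(c)+o(n^{1/3}),\qquad c=\sqrt{\frac{(\mu-\lambda)(1-\mu-\lambda)}{\mu(1-\mu)}} .
\]
\end{theorem}
\begin{IEEEproof}
The function $g_\mu$ is strictly increasing on $[0,1]$, and $g_\mu(c)=1-\lambda$. The converse is therefore Theorem \ref{converse}. If $\Lambda(s)>c$, then (\ref{twoproj}) and (\ref{limitangle}) provide a unit vector $f\in C_c^\infty(\rr)$ with $\langle f,(\mu\Pi_++(1-\mu)\Pi_-)f\rangle>1-\lambda$. As in Theorem \ref{direct}, Lemmas \ref{states} and \ref{linear} turn it into codes with maximum error at most $\lambda$ and $\ln M\ge nC+s\sigma_n/2-O(\ln n)$.
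\end{IEEEproof}

\section{Conclusion}
For two qubit bases that are neither equal nor mutually unbiased, and a fixed error below $1/2$, we have determined to second order how much entanglement improves on the product-state codes of \cite{bb}. The capacity is unchanged. The Gaussian $\sqrt n$ term is replaced by a term of order $n^{1/3}$, whose optimal coefficient is given by the Airy operator. In higher dimensions we have only the one-sided bound of Theorem \ref{general}, and the exact second-order term remains open.

A simple example shows that the improvement depends on the set of branches. Let $b(\theta)\ge1$, and add to $T_\theta$ the memoryless channel $\frac12(\cN_\theta+\cN_{-\theta})$. It is the measurement $\cN_0$ followed by a binary symmetric channel with crossover probability $\sin^2\frac\theta2$. On the inputs $e_0^0,e_1^0$ all three branches act as this same binary symmetric channel, so the capacity is still $C$. On the new branch, however, an entangled code word is merely a randomized classical one, and (\ref{strassen}) applies with $V=\kappa_2$. The third branch thus leaves the capacity and the separable expansion (\ref{square}) unchanged, but makes (\ref{square}) the optimal expansion for all codes.

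\appendices
\section{Proof of Lemma \ref{minimizers} and Properties of $\Lambda$}\label{appA}
\begin{IEEEproof}[Proof of Lemma \ref{minimizers}]
Suppose that the projection of the Bloch vector onto the plane of the measurement axes has length $r$ and angle $\alpha$. The two output biases are $r\cos(\alpha\mp\theta)$. The cosines do not both vanish, so a minimizer has $r=1$. It remains to minimize the even, $\pi$-periodic function $E(\alpha)=h(\theta+\alpha)+h(\theta-\alpha)$ on $[0,\pi/2]$.

On $(0,\pi)$ we have $k'''=1-b+\sin^{-2}\omega>0$, because $c\,\artanh c<1/(1-c^2)$ for $|c|<1$. Thus $k''$ is strictly increasing there.

For $0<\alpha<\theta$ this gives $E'''(\alpha)=k''(\theta+\alpha)-k''(\theta-\alpha)>0$. So $E'$ is strictly convex on $[0,\theta]$, with $E'(0)=0$ and $E'(\theta)=k(2\theta)>0$. There is consequently a unique $\gamma\in[0,\theta)$ with $E'<0$ on $(0,\gamma)$ and $E'>0$ on $(\gamma,\theta]$. It satisfies $E'(\gamma)=0$, and it vanishes exactly when $E''(0)=2(b(\theta)-1)\ge0$.

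For $\theta<\alpha<\pi/2$, the identities $k(-\omega)=k(\pi-\omega)=-k(\omega)$ give $E'''(\alpha)=k''(\alpha-\theta)-k''(\pi-\alpha-\theta)<0$. Hence $E'$ is concave on $[\theta,\pi/2]$. Since $E'(\theta)>0=E'(\pi/2)$, it is positive on $[\theta,\pi/2)$.
\end{IEEEproof}

We turn to $\Lambda$. The operator $\mathcal A_s$ is self-adjoint, nonzero and Hilbert--Schmidt. In the Hilbert--Schmidt norm it is continuous in $s$ and tends to zero as $s\to\infty$. By (\ref{lambda}) we have $\Lambda\le1$. Moreover $\Lambda(s)\to1$ as $s\to-\infty$, because the spaces $e^{is\xi/2}H^2$ then increase to a dense subspace of $L^2(\rr)$.

For $a>0$, the operator $\mathcal A_{s+2a}$ is unitarily equivalent to the compression of $\mathcal A_s$ to $L^2(a,\infty)$. If the two norms were equal, an extremal eigenfunction of the compression, extended by zero, would be an eigenfunction of $\mathcal A_s$. But eigenfunctions of $\mathcal A_s$ with nonzero eigenvalue are real analytic and cannot vanish on $(0,a)$. Thus $\Lambda$ is strictly decreasing.

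\section{Proof of Lemma \ref{expansion}}\label{appB}
It suffices to show that every sequence $t\downarrow0$, $\zeta=\zeta_1+i\zeta_2=O(t^2)$ has a subsequence along which the bound holds.

\emph{Step 1: the $q$-norm.} Let $a\in\cc^2$ be a unit vector whose squared moduli form the distribution $p_\omega$, and put $G(\omega,t)=\ln\|a\|_q$. Then
\[
G(\omega,t)=\frac{1+2t}2\ln\mathbb E\exp\Big(-\frac{2t}{1+2t}\ln p_\omega\Big),
\]
with expectation under $p_\omega$. Jensen's inequality gives $G\ge th(\omega)$. The cumulant expansion gives, locally uniformly in $\omega\in(0,\pi)$,
\begin{equation}\label{G}
G(\omega,t)=th+t^2k^2+t^3k^2\big(\tfrac43b-2\big)+O(t^4).
\end{equation}

\emph{Step 2: locating the maximizers.} For $\alpha\in\cc$ put $a(\alpha)=(\cos\alpha,\sin\alpha)$, so that
\[
a(\alpha_1)^TR(\vartheta)a(\alpha_2)=\cos(\vartheta-\alpha_1-\alpha_2).
\]
Write $B=B(\theta+\zeta,t)$. The choice $\alpha_j=\omega_j/2$ shows that $\ln B\ge-2\bar ht-O(t^2)$.

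Let $a_1,a_2$ be maximizers with Euclidean norm one. We have $|a_1^TR(\theta+\zeta)a_2|\le e^{|\zeta_2|}$ and $G\ge th$. Hence their entropies sum to at most $2\bar h+O(t)$, and $|a_1^TR(\theta)a_2|\to1$. Pass to a convergent subsequence. In the limit, $\bar a_1$ is proportional to $R(\theta)a_2$. The limit vectors therefore describe one state in the two bases, and this state minimizes the entropy sum.

The quotient defining $B$ is unchanged if we exchange $a_1$ and $a_2$, or multiply both by $\mathsf Y$. By Lemma \ref{minimizers} we may thus assume that $a_j$ is proportional to $a(\alpha_j)$, with complex $\alpha_j\to\omega_j/2$. Introduce real coordinates by
\[
\alpha_1=\tfrac12\eta_1+u_1+i(v+u_2),\qquad \alpha_2=\tfrac12\eta_2+u_1+i(v-u_2),\qquad \eta_1+\eta_2=2\theta .
\]
Then $\eta_j\to\omega_j$. With $u=(u_1,u_2)$ we also have $r:=|u|+|v|\to0$.

\emph{Step 3: expansion.} We use $|\cos(x+iy)|^2=\frac12(\cos2x+\cosh2y)$ and $\|a(x+iy)\|_2^2=\cosh2y$. They give $\ln B=F-G(\psi_1,t)-G(\psi_2,t)$, where
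\[
F=\frac12\ln\frac{\cos(4u_1-2\zeta_1)+\cosh(4v-2\zeta_2)}{\cosh4u_2+\cosh4v},\qquad \cos\psi_j=\frac{\cos(\eta_j+2u_1)}{\cosh2(v\pm u_2)} .
\]
Here $\psi_j\in(0,\pi)$, and the upper sign belongs to $j=1$.

At $\zeta=0$ we have $F=-2|u|^2(1+O(r^2))$. Expanding in $\zeta$ gives
\[
F=-2|u|^2+2u_1\zeta_1-2v\zeta_2+O(|u|^2r^2+t^2r^2+t^4).
\]
Also $\psi_j=\eta_j+2u_1+2(v\pm u_2)^2\cot\eta_j+O(r^3)$. Write $h_j,k_j,b_j$ for the values at $\eta_j$. From (\ref{G}) and the identities $h'=k$, $k'=b-1$ and $k\cot\omega=b$ we obtain
\begin{align*}
G(\psi_j,t)={}&th_j+2tk_ju_1+t^2k_j^2+2t(b_j-1)u_1^2+2tb_j(v\pm u_2)^2\\
&+4t^2k_j(b_j-1)u_1+t^3k_j^2\big(\tfrac43b_j-2\big)+O\big(t(r+t)^3\big).
\end{align*}

\emph{Step 4: maximization.} Since $\eta_1+\eta_2=2\theta$, Lemma \ref{minimizers} gives $h_1+h_2\ge2\bar h$. Put $k_*=(k_1+k_2)/2$, and define $\delta\ge0$ by $\delta^2=(u_1+k_*t)^2+u_2^2$. The quadratic terms satisfy
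\[
2|u|^2+4tk_*u_1+t^2(k_1^2+k_2^2)\ge2\delta^2 .
\]
In the cubic terms substitute $u_1=-k_*t+O(\delta)$ and $u_2=O(\delta)$. This introduces errors $O(t^2\delta+t|v|\delta+t\delta^2)$. We have
\[
t^2\delta\le\sqrt t\,(\delta^2+t^3),\qquad t|v|\delta\le\sqrt t\,(\delta^2+tv^2),
\]
so these errors are $o(\delta^2+tv^2+t^3)$. The same holds for the remainders in Step 3, because $|u|=O(\delta+t)$ and $\delta,v,t\to0$.

Finally, $k_j\to\bar k$ and $b_1+b_2\to2\bar b$. The limiting coefficient of $\bar k^2t^3$ is therefore
\[
-4(\bar b-1)+8(\bar b-1)-2\big(\tfrac43\bar b-2\big)=\tfrac43\bar b ,
\]
and we arrive at
\[
\ln B\le-2\bar ht-2\bar kt\zeta_1+\tfrac43\bar b\bar k^2t^3-(2-o(1))\delta^2-2v\zeta_2-(4\bar b-o(1))tv^2+o(t^3).
\]
The term in $\delta$ is eventually nonpositive. The two terms in $v$ add up to at most $\zeta_2^2/((4\bar b-o(1))t)$. Since $\zeta_2=O(t^2)$, this equals $\zeta_2^2/(4\bar bt)+o(t^3)$, which proves the lemma.

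\end{document}
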